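# The Computational Complexity of Decision-Centered Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-centered abstraction merges states that share the same optimal difference-of-$Q$ function. It can discard everything needed to predict values or transitions, while retaining the cost of each wrong action. We ask whether a learner that is given such an abstraction can find a good policy efficiently. Polynomially many episodes always suffice, but polynomial time suffices if and only if $\mathrm{NP}=\mathrm{RP}$. Under the randomized exponential time hypothesis, the optimal running time for horizon $T$ and polynomially many abstract state-action pairs is $\exp(\widetilde\Theta(\sqrt T))$. The lower bound holds with two actions, known deterministic dynamics, and a difference-of-$Q$ function that is a multiple of *one known binary state coordinate*. The same construction determines, up to logarithmic factors in the exponent, the complexity of deterministic reinforcement learning with linear optimal value functions.

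*Subject classifications:* Dynamic programming: Markov; Analysis of algorithms: computational complexity; Decision analysis: sequential.

## 1. Introduction

Much of the information in a large operational state helps to forecast rewards but has no bearing on which action to take. Cao and Zhou (2024) formalize this observation with *decision-centered abstractions*, which preserve differences of $Q$-functions across actions. They place these abstractions between two classical notions of Li et al. (2006). Abstractions that preserve $Q^*$ support polynomial-time learning (Dong et al. 2019). Abstractions that preserve only an optimal action can leave the learner searching an exponentially large tree. Cao and Zhou argue that the intermediate notion keeps the signal needed for learning, because it records the loss from every mistake.

Their policy optimization guarantee fixes the horizon. It also assumes concentrability and accurate estimation under every greedy continuation policy. This leaves open what the abstraction itself provides. If we know exactly which part of the state determines the optimal action contrasts, and that part is tiny, is the problem easy?

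We show that it is statistically easy and computationally hard. The table summarizes the worst case for abstractions of size polynomial in the horizon $T$.

| The abstraction preserves | Episodes needed | Time needed |
|---|---|---|
| $Q^*$ (Dong et al. 2019) | polynomial | polynomial |
| **Differences of $Q^*$ (this paper)** | **polynomial** | $\exp(\widetilde\Theta(\sqrt T))$ |
| An optimal action (folklore) | exponential in $T$ | exponential in $T$ |

We make three contributions. The first and main one is a conditional lower bound of $\exp(\widetilde\Omega(\sqrt T))$ on running time. It holds when the abstraction is a single bit, and the contrast is zero whenever that bit is off. Second, we match this bound for all decision-centered abstractions by adding lookahead to backward-greedy optimization. Third, we show that polynomially many episodes suffice, so the obstacle is purely computational. The lower bound also answers two open questions of Kane et al. (2023) about linear value functions, up to logarithmic factors in the exponent.

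Section 3 gives the setup, Section 4 the lower bound, and Section 5 the algorithms. All proofs are in the supplement.

## 2. Related work

Difference-of-$Q$ functions are close relatives of the regret and blip functions of dynamic treatment regimes (Murphy 2003, Robins 2004). Efficient learning with aggregated states has typically relied on preserving value *levels*, either for the optimal policy (Dong et al. 2019) or for all aggregated policies (Russo 2020). Optimizing over policies on an arbitrary aggregation is NP-hard (Littman 1994), but that result does not require the aggregation to preserve contrasts. Jia et al. (2024) prove statistical lower bounds for offline evaluation through state aggregation. Our lower bound is computational and allows arbitrary experimentation.

The closest technical work is by Kane et al. (2022, 2023), who study deterministic transitions with $Q^*$ and $V^*$ linear in $d$ known features. The later paper gives an algorithm with running time $\exp(\widetilde O(\min\{d,\sqrt T\}))$ and a conditional lower bound of $\exp(\widetilde\Omega(\min\{d,T\}^{1/4}))$. It also proves a lower bound of $\exp(\widetilde\Omega(\sqrt T))$ when $d$ is quasi-polynomial in $T$.

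We borrow their reduction template, which builds on Weisz et al. (2021). The agent is shown violated clauses of a gap formula, and its reward is exponentially small unless it nearly satisfies the formula. Their contrasts, however, depend on the history and on the distance to the hidden assignment. Our main task is to make rewards decay while each stage has just one possible nonzero contrast. For this we use expander codes (Tanner 1981, Sipser and Spielman 1996) and an edge-orientation argument from their decoding analysis (Feldman and Stein 2005).

Our algorithms adapt known ideas to a setting with no model of value levels. Algorithm 1 combines backward policy search (Bagnell et al. 2003), restarts after a detected distribution shift (Du et al. 2019), and a $\sqrt T$ tradeoff like that of Kane et al. (2023). Algorithm 2 uses optimistic elimination (Jiang et al. 2017, Du et al. 2021) and a determinant argument from linear bandits (Abbasi-Yadkori et al. 2011).

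## 3. Decision-Centered Abstractions

### 3.1. Problem Setup

Consider an episodic Markov decision process with stages $t=1,\dots,T$, an arbitrary state space, a finite action set $\mathcal A$, and a fixed initial distribution. Rewards $R_t$ are nonnegative, any discounting is absorbed into them, and the return $Y=\sum_tR_t$ is at most one. Write $J(\pi)=\mathbb E_\pi[Y]$ and $J^*=\sup_\pi J(\pi)$. The optimal difference-of-$Q$ function is
$$\tau_t^*(s;a,a_0)=Q_t^*(s,a)-Q_t^*(s,a_0).$$
For binary actions, write $\tau_t^*(s)=\tau_t^*(s;1,0)$.

**Learners.** A learner is a randomized algorithm that runs episodes under policies of its choice and outputs a policy $\hat\pi$. Its running time includes executing $\hat\pi$ once. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors.

### 3.2. Abstractions and Decision Losses

We use the definition of Cao and Zhou (2024) with the optimal continuation policy, which is the version they place in the abstraction hierarchy.

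**Definition 1 (Decision-centered abstraction).** Maps $\phi_t$ from states to finite sets $\mathcal Z_t$ form a decision-centered abstraction if, for all reachable stage-$t$ states $s,\tilde s$ and all actions $a,a_0$,
$$\phi_t(s)=\phi_t(\tilde s)\quad\Longrightarrow\quad\tau_t^*(s;a,a_0)=\tau_t^*(\tilde s;a,a_0).$$

We take the sets $\mathcal Z_t$ to be disjoint and put $Z_t=\phi_t(S_t)$. Let $M=\sum_t|\mathcal Z_t|$ and $D=M|\mathcal A|$. The process $Z_t$ need not be Markov. Let $P_\pi(z)$ be the probability that $\pi$ visits the abstract state $z$.

**Decision losses.** The loss $V_t^*(s)-Q_t^*(s,a)=\max_{a'}\tau_t^*(s;a',a)$ depends on $s$ only through $z=\phi_t(s)$. Call it $\theta^*(z,a)$, and set it to zero if $z$ is unreachable. Then $\theta^*\in[0,1]^D$ and $\min_a\theta^*(z,a)=0$.

Telescoping the Bellman equation gives a standard identity (Kakade and Langford 2002, Murphy 2003). For any history-dependent policy, with $\mathcal F_t$ the history through $(S_t,A_t)$,
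$$\mathbb E\Big[\sum_{j\ge t}\{R_j+\theta^*(Z_j,A_j)\}\,\Big|\,\mathcal F_t\Big]=V_t^*(S_t).\tag{1}$$

## 4. Lower Bound: One Decision-Relevant Bit

### 4.1. Main Result

Suppose first that the optimal contrasts do not depend on the state at all. By (1), each contrast is then a difference in mean returns under uniformly random actions, so learning is easy. One binary coordinate changes this.

**Definition 2 (One-bit instance).** A one-bit instance has two actions, a deterministic initial state and transitions, a single Bernoulli reward at the last stage, and $J^*=1$. Its state includes a known coordinate $Z_t\in\{0,1\}$ such that, for unknown scalars $\beta_1,\dots,\beta_T$,
$$\tau_t^*(S_t)=\beta_tZ_t\qquad\text{at every reachable state.}$$

Here $D=4T$, and the fixed action sequence $a_t=\mathbb I[\beta_t>0]$ is optimal.

The *randomized exponential time hypothesis* (rETH) says that no bounded-error randomized algorithm decides 3-SAT with $s$ clauses in time $2^{o(s)}$. This form follows from the usual one by sparsification (Impagliazzo et al. 2001).

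**Theorem 1 (Hardness with one bit).** *The following statements hold for one-bit instances, even if the learner is given a polynomial-size circuit for the transitions.*

*(i) Unless $\mathrm{NP}=\mathrm{RP}$, no learner with running time $\mathrm{poly}(T)$ guarantees $\mathbb E J(\hat\pi)\ge1/\mathrm{poly}(T)$.*

*(ii) Under rETH, there is a constant $c_1$ such that no learner with running time $2^{\sqrt T/\log^{c_1}T}$ guarantees $\mathbb E J(\hat\pi)\ge2^{-\sqrt T/\log^{c_1}T}$.*

The optimal value is one, so even a very weak approximation is hard. The learner sees the full state, can simulate resets to any reachable state, and can generate logs from any known, efficiently executable behavior policy. The theorem therefore also covers offline methods that use such logs, including those with full-state nuisance estimates.

**Corollary 1 (Linear optimal value functions).** *Theorem 1 remains true if $Q^*$ and $V^*$ are also linear in $d=O(\sqrt T)$ known, efficiently computable features.*

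Under rETH, this gives a lower bound of $\exp(\widetilde\Omega(\min\{d,\sqrt T\}))$, matching the algorithm of Kane et al. (2023). They asked whether exponent $\sqrt T$ is necessary when $d=\mathrm{poly}(T)$, and whether exponent $d$ is necessary when $T=\mathrm{poly}(d)$. Both answers are yes, up to logarithmic factors.

### 4.2. Overview of the Construction

The agent holds a *portfolio* of tickets whose payoffs depend on a hidden satisfying assignment of a formula with $n$ variables. The environment asks questions. Each answer deducts a nonnegative cost from the portfolio, and some answer is always free. The optimal value is therefore the portfolio's value, which cancels from every contrast. The schedule of questions is fixed in advance, and the bit $Z_t$ says whether the scheduled question is open.

Using only these deductions, we must drain the portfolio of every agent that fails to nearly satisfy the formula. Three operations do this:

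1. Violated clauses force the agent to destroy tickets.
2. An algebraic identity converts tickets that depend on two bits into tickets that depend on one.
3. An expander code disperses tickets that pile up on a few bits.

Together they halve an upper bound on the portfolio's value in $O(n)$ stages. After $T=O(n^2)$ stages, the reward probability is $O(2^{-n})$.

## 5. Policy optimization

### 5.1. Backward-Greedy Optimization with Lookahead

Backward-greedy optimization can amplify errors at each of the $T$ stages. Looking ahead $L=\lceil\sqrt T\rceil$ stages limits this to $L$ amplifications.

A *window rule* at stage $t$ deterministically selects actions at stages $t,\dots,\min\{t+L-1,T\}$ from the abstract states observed from stage $t$ onward. For each $z\in\mathcal Z_t$, the algorithm keeps a policy $\mu_z$ for reaching $z$. Let $\mathcal P_z$ be the set of policies that follow $\mu_z$ before stage $t$, then some window rule, and then the already constructed policy $\hat\pi$.

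> **Algorithm 1.** Set $\nu=\varepsilon/\{5(3M)^L\}$. For each $z$, set $p_z=\nu$ and let $\mu_z$ be a constant policy.
>
> For $t=T,\dots,1$ and each $z\in\mathcal Z_t$:
> 1. From fresh episodes, estimate $W_z(\sigma)=\mathbb E_\sigma[Y\,\mathbb I[Z_t=z]]$ and $P_\sigma(z')$ to within $\nu$, for all $\sigma\in\mathcal P_z$ and all $z'$.
> 2. If $\hat P_\sigma(z')>2p_{z'}$ for some $\sigma$ and $z'$, set $\mu_{z'}=\sigma$ and $p_{z'}=\hat P_\sigma(z')$, and restart from $t=T$.
> 3. Otherwise, let $\hat\pi(z)$ be the action taken at $z$ by a maximizer of $\hat W_z$.
>
> Return $\hat\pi$.

**Theorem 2 (Matching upper bound).** *For any decision-centered abstraction, Algorithm 1 can be implemented in time $D^{O(\sqrt T)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns a policy with $J(\hat\pi)\ge J^*-\varepsilon$.*

Transitions may be stochastic and unknown. The algorithm observes only abstract states and returns.

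### 5.2. Polynomially Many Episodes Suffice

Let $X_k\in\{0,1\}^D$ indicate the abstract state-action pairs visited in episode $k$, and let $Y_k$ be its return. The parameter $\lambda^*=(J^*,\theta^*)$ belongs to
$$\Lambda=\{(J,\theta)\in[0,1]^{1+D}:\ \min_a\theta(z,a)=0\text{ for every }z\}.$$
For an interval $I$ of episodes, define
$$r_I(J,\theta)=|I|^{-1/2}\sum_{k\in I}\big(J-Y_k-\langle X_k,\theta\rangle\big).$$
By (1), the summands have conditional mean zero at $\lambda^*$.

> **Algorithm 2.** Given $K$ episodes, set $b=7+2\log(2K^2/\delta)$. For batches $i=1,2,\dots$:
> 1. Choose $\lambda_i=(J_i,\theta_i)\in\Lambda$ to maximize $J_i$, subject to $|r_{I_j}(\lambda_i)|\le b$ for all earlier batches $I_j$.
> 2. Play actions with $\theta_i(z,a)=0$ until the current batch $I_i$ satisfies $r_{I_i}(\lambda_i)>3b\sqrt i$.

**Proposition 1 (Polynomial sample complexity).** *Let $B=1+(D+1)\log_2\{1+K(T+1)\}$. With probability at least $1-\delta$, Algorithm 2 uses at most $B$ batches and*
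$$\sum_{k=1}^K(J^*-Y_k)\le4bB\sqrt K.$$

Thus, after $\widetilde O(D^2/\varepsilon^2)$ episodes, the policy from a uniformly random episode is $\varepsilon$-optimal in expectation. The only expensive operation is Step 1, a mixed-integer linear program.

**Corollary 2 (Exact condition for efficient learning).** *There is a learner that guarantees $\mathbb E J(\hat\pi)\ge J^*-\varepsilon$ in time $\mathrm{poly}(D,1/\varepsilon)$ for every decision-centered abstraction if and only if $\mathrm{NP}=\mathrm{RP}$.*

**Conclusions and limitations.** Discarding value levels preserves polynomial sample complexity but can destroy computational tractability. Efficient difference-of-$Q$ methods need structure beyond a simple optimal contrast.

Our lower bound is worst-case, has very large constants, and leaves a polylogarithmic gap in the exponent. Its instances have exponentially small contrasts and exponentially large concentrability, so it does not conflict with the guarantees of Cao and Zhou (2024). Our upper bounds require interaction and an exact, known abstraction. The time bound and the polynomial sample bound are attained by different algorithms.

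## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Alon N (2021) Explicit expanders of every degree and size. *Combinatorica* 41.

Bagnell JA, Kakade S, Ng AY, Schneider J (2003) Policy search by dynamic programming. *NeurIPS*.

Ben-Sasson E, Sudan M (2008) Short PCPs with polylog query complexity. *SIAM J. Comput.* 38.

Cao D, Zhou A (2024) Decision-centered abstractions via orthogonal estimation of difference-of-Q functions. arXiv:2406.08697.

Dinur I (2007) The PCP theorem by gap amplification. *J. ACM* 54.

Dong S, Van Roy B, Zhou Z (2019) Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

Du SS, Kakade S, Lee JD, Lovett S, Mahajan G, Sun W, Wang R (2021) Bilinear classes: A structural framework for provable generalization in RL. *ICML*.

Du SS, Luo Y, Wang R, Zhang H (2019) Provably efficient Q-learning with function approximation via distribution shift error checking oracle. *NeurIPS*.

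Feldman J, Stein C (2005) LP decoding achieves capacity. *SODA*.

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Jia Z, Rakhlin A, Sekhari A, Wei CY (2024) Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Jiang N, Krishnamurthy A, Agarwal A, Langford J, Schapire RE (2017) Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *ICML*.

Kane D, Liu S, Lovett S, Mahajan G (2022) Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.

Kane D, Liu S, Lovett S, Mahajan G, Szepesvári C, Weisz G (2023) Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.

Li L, Walsh TJ, Littman ML (2006) Towards a unified theory of state abstraction for MDPs. *ISAIM*.

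Littman ML (1994) Memoryless policies: Theoretical limitations and practical results. *Simulation of Adaptive Behavior*.

Murphy SA (2003) Optimal dynamic treatment regimes. *J. Roy. Statist. Soc. B* 65.

Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

Robins JM (2004) Optimal structural nested models for optimal sequential decisions. *Proc. Second Seattle Symposium in Biostatistics*.

Russo D (2020) Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.

Sipser M, Spielman DA (1996) Expander codes. *IEEE Trans. Inform. Theory* 42.

Tanner RM (1981) A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* 27.

Weisz G, Amortila P, Szepesvári C (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

---

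# Supplementary Materials

- Section EC.1 states the published results we use.
- Section EC.2 proves Theorem 1 and Corollary 1.
- Section EC.3 proves Theorem 2, Proposition 1, and Corollary 2.

## EC.1. Results used from other works

**Lemma EC.1 (Gap formulas; Dinur 2007, Ben-Sasson and Sudan 2008, Papadimitriou and Yannakakis 1991).** *There are constants $\kappa>0$, $\omega$, and $c_0$, and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $s$ clauses, for large $s$, to a formula $\Psi$ with $m$ clauses and $n$ variables, where $s\le n\le s\log^{c_0}s$. Each clause has three distinct variables, and each variable occurs in between $1$ and $\omega$ clauses. If the input is satisfiable, so is $\Psi$. Otherwise every assignment violates at least $\kappa m$ clauses of $\Psi$.*

The condition $n\ge s$ can be ensured by taking disjoint copies.

**Lemma EC.2 (Expanders; Alon 2021).** *For each fixed even $r\ge4$ and all sufficiently large $V$, one can construct in time $\mathrm{poly}(V)$ an $r$-regular graph on $V$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt r$.*

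For such a graph, let $e(U,W)$ count the ordered adjacent pairs in $U\times W$. The expander mixing lemma gives
$$\big|e(U,W)-r|U||W|/V\big|\le3\sqrt{r|U||W|}.\tag{EC.1}$$

We also use the Gilbert–Varshamov bound. Since the binary entropy of $1/32$ is below $1/4$, for $g=2^{22}$ there is a linear code $\mathcal C_0\subseteq\mathbb F_2^g$ with dimension at least $3g/4$ and minimum distance at least $\rho:=g/32$.

## EC.2. Proofs for the Lower Bound

### Proof of Theorem 1

**Overview.** Steps 1–3 define a question-and-answer process and show that it drains the portfolio. Step 4 converts the process into a one-bit instance. Step 5 uses a learner to decide satisfiability.

Fix $\Psi$ as in Lemma EC.1, with $n$ large. Call an assignment *good* if it violates fewer than $\kappa m$ clauses. Fix constants
$$\eta\le\min\{g^{-2},\ \kappa/(3\omega g)\}\ \text{ with }1/\eta\in\mathbb N,\qquad g'=16/\eta^2,\qquad c=8(2\rho+g'+1).$$

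**Step 1: Encode the assignment.** Let $G$ be a $g$-regular expander on $n$ vertices from Lemma EC.2. Call its $N=gn/2$ edges *bits*. For $y\in\mathbb F_2^N$, let $y|_x$ list the bits at vertex $x$ in a fixed order. Define the linear code
$$\mathcal C=\{y:\ y|_x\in\mathcal C_0\text{ for every vertex }x\}.$$
Its dimension is at least $N-ng/4\ge n$. Gaussian elimination therefore finds $n$ bits onto which $\mathcal C$ projects surjectively. Identify these bits with the variables of $\Psi$. A *solution* is a codeword $y\in\mathcal C$ that satisfies $\Psi$. A solution exists exactly when $\Psi$ is satisfiable.

Let $H$ be a $g'$-regular expander whose vertices are the $N$ bits. We need three facts.

**(F1)** *We have $\kappa m\ge2\omega\eta N$.* This follows from $m\ge n/3$ and the choice of $\eta$.

**(F2)** *Any two sets of at least $\eta N$ bits are joined by an edge of $H$.* If $e(U,W)=0$, then (EC.1) gives $\sqrt{|U||W|}\le3N/\sqrt{g'}<\eta N$.

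**(F3)** *Given fewer than $\eta N$ bits, we can efficiently assign each to one of its endpoints in $G$ so that no vertex receives more than $g/512$.*

To prove (F3), let $E$ be the set of bits still unassigned, and let $U$ be the set of their endpoints. Then $|U|\le2\eta N\le n/g$. By (EC.1),
$$2|E|\le e(U,U)\le(1+3\sqrt g)|U|\le(g/512)|U|.$$
If $E$ is nonempty, some vertex of $U$ meets at most $g/512$ edges of $E$. Assign all these edges to that vertex and repeat. No vertex is selected twice.

**Step 2: Define portfolios and questions.** A *literal on bit $i$* is a function $\ell(y)=\mathbb I[y_i=b]$ with $b\in\{0,1\}$. A *portfolio* consists of:

- an integer amount of *cash*;
- a multiset of literals, called *loose tickets*;
- at each bit $j$, at most one *parked ticket* $\ell(y)\,\mathbb I[y_j=w_j]$, where $\ell$ is a literal on an $H$-neighbor of $j$.

The *load* of a bit is the number of loose tickets on it. A bit is *vacant* if no ticket is parked there. The values $w_j$ define a partial assignment on the nonvacant bits. In round $k$, the portfolio's value is the function
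$$v(y)=h_k\Big(\text{cash}+\sum_{\text{tickets }f}f(y)\Big),\qquad h_k=\frac{2^{2-k}}{cN}.$$

A *question* is a list of cost functions $u_1,\dots,u_r$, one per answer, such that
$$\min_q u_q(y)=0\quad\text{for every solution }y.\tag{EC.2}$$
Answer $q$ changes the portfolio so that $v$ becomes $v-h_ku_q$. We use four types of question.

*Park.* This question is indexed by a bit $j$ and a literal $\ell$ on an $H$-neighbor of $j$. Answer $b\in\{0,1\}$ costs $\ell(y)\,\mathbb I[y_j\ne b]$. It replaces one loose copy of $\ell$ by the ticket $\ell(y)\,\mathbb I[y_j=b]$, parked at $j$. The answer $b=y_j$ is free.

*Burn.* This question is indexed by a clause on variables $j_1,j_2,j_3$ and literals $\ell_1,\ell_2,\ell_3$, with $\ell_q$ on an $H$-neighbor of $j_q$. Let $(b_1,b_2,b_3)$ be the assignment that falsifies the clause. Answer $q$ costs $\ell_q(y)\,\mathbb I[y_{j_q}=b_q]$ and destroys that ticket, which is parked at $j_q$. A solution satisfies the clause, so some answer is free.

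*Spread.* This question is indexed by a literal $\ell$ and an endpoint $x$ in $G$ of its bit. The answers are the local codewords $a\in\mathcal C_0$. With $\operatorname{dist}$ denoting Hamming distance, their costs are
$$u_a(y)=\operatorname{dist}(y|_x,a)+\rho\{\ell(y)-\ell(a)\}.$$
For $y\in\mathcal C$, the answer $a=y|_x$ is free. Every other answer is at distance at least $\rho$ and so has nonnegative cost. Moreover,
$$\rho\,\ell(y)-u_a(y)=\{\rho\,\ell(a)-g\}+\sum_{i\text{ at }x}\mathbb I[y_i=a_i].$$
Answer $a$ thus removes $\rho$ loose copies of $\ell$, adds one loose ticket on each bit at $x$, and reduces cash by an amount in $[0,g]$.

*Unpark.* This question is indexed by a bit $j$ and a ticket $\ell\ell'$ that can be parked at $j$. Its two answers cost $\ell\ell'$ and $(1-\ell)(1-\ell')$, at least one of which is zero. The first answer destroys the ticket. Since
$$\ell\ell'-(1-\ell)(1-\ell')=\ell+\ell'-1,$$
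the second replaces it by loose tickets $\ell$ and $\ell'$ and reduces cash by one.

There are $O(N)$ questions in total, each with $O(1)$ answers. Every portfolio update can be computed without knowing a solution.

**Step 3: Drain the portfolio.** Each round starts from the invariant
$$\text{cash}=cN/4,\qquad\text{every load is at most }c,\qquad\text{every bit is vacant}.\tag{EC.3}$$
Initially, each bit carries $c/4$ pairs of complementary literals. The invariant then holds with $v\equiv1$.

A round is a fixed list of *slots*, each labeled with a question. The environment either asks or skips the question in each slot, depending on the history. The list has three phases.

*Phase 1.* This phase has $c/\eta$ sweeps. The first half of a sweep lists every Park question, and the second half lists every Burn question. A Park question is asked when $j$ is vacant and a loose copy of $\ell$ is present. Between the two halves, the environment distinguishes three cases.

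- **(a)** If at least $\eta N$ bits are vacant, it skips the rest of Phase 1.
- **(b)** Otherwise, it completes the partial assignment $w$ with zeros. If the result is good, the episode is *certified*. All remaining slots of the episode are skipped, and $v$ stays fixed.
- **(c)** In the remaining case, it runs the second half, asking a Burn question whenever all three of its tickets are parked.

Consider case (c). At least $\kappa m$ clauses are violated, and fewer than $\omega\eta N$ clauses contain a vacant variable. By (F1), more than $\omega\eta N$ violated clauses have tickets parked at all three variables. Each of these clauses loses a ticket during the second half, either before its slot or at that slot. One destroyed ticket accounts for at most $\omega$ clauses. Hence the sweep destroys more than $\eta N$ tickets.

The round starts with at most $cN$ tickets, and Phase 1 never increases their number. So case (c) cannot occur in all $c/\eta$ sweeps. Unless the episode is certified, case (a) occurs.

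At that moment, no vacant bit is an $H$-neighbor of a bit with positive load. Indeed, loose tickets and vacancies only disappear during the first half of a sweep, so the corresponding Park question would have been asked. By (F2), fewer than $\eta N$ bits have positive load.

*Phase 2.* This phase lists every Spread question $\lfloor c/\rho\rfloor$ times. Assign the bits with positive load to vertices using (F3). Divide the loose tickets present at the end of Phase 1 into groups of $\rho$ identical literals, leaving fewer than $2\rho$ ungrouped on each bit. For each group, ask one Spread question at the assigned vertex.

Each vertex hosts at most $(g/512)(c/\rho)=c/16$ of these questions. A bit has two endpoints, so it gains at most $c/8$ tickets. Every load is now at most $c/8+2\rho$. Cash falls by at most
$$\eta N(c/\rho)g=32\eta cN\le cN/16.$$

*Phase 3.* This phase lists every Unpark question and asks those whose tickets are parked. A bit gains at most one loose ticket from its own parked ticket and at most one from each $H$-neighbor. Every load is now at most
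$$c/8+2\rho+g'+1=c/4.$$
All bits are vacant. Cash falls by at most $N\le cN/16$, so it lies in $[cN/8,\,cN/4]$.

*Rescaling.* Pass from $h_k$ to $h_{k+1}=h_k/2$ by doubling the cash and duplicating every ticket. Loads are now at most $c/2$, and cash lies in $[cN/4,\,cN/2]$. Convert each unit of cash above $cN/4$ into a pair of complementary literals, placing at most $c/4$ pairs on any bit. These operations leave $v$ unchanged and restore (EC.3).

Run $n$ rounds. Cash is always nonnegative, and by (EC.2) no answer increases the value at a solution. Hence $v(y)\in[0,1]$ throughout, for every solution $y$. If the episode is never certified, its final value satisfies
$$v(y)\le h_{n+1}(cN/4+cN)<3\cdot2^{-n}.\tag{EC.4}$$

**Step 4: Construct the one-bit instance.** A slot whose question has $r$ answers occupies $r-1$ stages. If the question is asked, it is *open* at the first of these stages. At its $q$th stage, if it is still open, action $1$ selects answer $q$ and closes it, while action $0$ passes. Passing at stage $r-1$ selects answer $r$. When no question is open, actions do not affect the portfolio or which questions are asked.

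Each round has $\Theta(N)$ stages, so $T=\Theta(n^2)$. The state consists of the action history and the coordinate
$$Z_t=\mathbb I[\text{a question is open at stage }t].$$
Transitions are deterministic and computable in polynomial time from $\Psi$. Given a solution $y$, the only reward is a final Bernoulli variable whose mean is the final value $v(y)$.

We claim that
$$V_t^*(s)=\begin{cases}v(y),&\text{if no question is open},\\[2pt] v(y)-h_k\min_{q'\ge q}u_{q'}(y),&\text{if a question is open at its }q\text{th stage}.\end{cases}\tag{EC.5}$$
By (EC.2), both expressions equal $v(y)$ at the start of a slot. We use backward induction from the terminal payoff $v(y)$. If no question is open, both actions have optimal value $v(y)$. If one is open, the induction hypothesis gives
$$Q_t^*(s,1)=v(y)-h_ku_q(y),\qquad Q_t^*(s,0)=v(y)-h_k\min_{q'>q}u_{q'}(y).$$
Taking the maximum proves (EC.5). In particular, $J^*=1$. Taking the difference gives
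$$\tau_t^*(S_t)=\beta_tZ_t,\qquad\beta_t=h_k\Big\{\min_{q'>q}u_{q'}(y)-u_q(y)\Big\}.$$
The stage $t$ determines the round $k$, the question, and the position $q$. So $\beta_t$ does not depend on the state, and this is a one-bit instance.

**Step 5: Simulate the learner.** Suppose a learner runs in time $\mathsf t$ and guarantees $\mathbb EJ(\hat\pi)\ge\alpha$ on one-bit instances of horizon $T$. Given $\Psi$, supply it with the transition circuit and run it for at most $\mathsf t$ steps, reporting every reward as zero. This run includes one execution of its output policy. Accept if any of its episodes is certified.

If the original formula is unsatisfiable, there is no good assignment, and we never accept.

Otherwise, fix a solution $y$ and consider a real run on the corresponding instance. By (EC.4), the execution of $\hat\pi$ is certified with probability at least $\alpha-3\cdot2^{-n}$. Couple the real and simulated runs through the learner's randomness. They agree until an episode is certified or an uncertified episode receives reward one. By (EC.4), the latter has probability at most $3\mathsf t2^{-n}$. The simulation therefore accepts with probability at least
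$$\alpha-3(\mathsf t+1)2^{-n}.$$

In both parts of the theorem, $\mathsf t$ and $1/\alpha$ are $2^{o(n)}$. This probability is then at least $\alpha/2$ for large $n$. Repeating the simulation $O(1/\alpha)$ times decides satisfiability with one-sided error in time $\mathrm{poly}(n,\mathsf t,1/\alpha)$.

In part (i), this time is polynomial, so $\mathrm{NP}=\mathrm{RP}$. In part (ii), take $c_1=c_0+1$. The time is then $2^{O(n/\log^{c_1}n)}=2^{o(s)}$, contradicting rETH. ∎

### Proof of Corollary 1

Consider the following functions of $y$: the constant function, the $2N$ literals, the $4g'N$ possible parked tickets, and the function $\min_{q'\ge q}u_{q'}$ for each stage of a round. All rounds use the same list of questions, so there are $O(N)=O(\sqrt T)$ functions in total.

By (EC.5), $V_t^*(s)$ is a linear combination of their values at $y$, with coefficients computable from $s$ and $\Psi$. Use the coefficients as features and the values at $y$ as the unknown parameter. For $Q_t^*(s,a)$, use the features of the successor state, or of the final portfolio when $t=T$. ∎

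## EC.3. Proofs for Policy Optimization

### Proof of Theorem 2

**Step 1: Implement the estimates and maximizations.** Fix $z\in\mathcal Z_t$. A *path* $w$ lists one abstract state and one action for each stage of the window. There are at most $D^L$ paths.

Let $f$ be either $Y\,\mathbb I[Z_t=z]$ or the indicator of visiting some $z'$. Consider the policy that follows $\mu_z$, then the fixed actions of $w$, and then $\hat\pi$. Under this policy, define
$$F(w)=\mathbb E\big[f\cdot\mathbb I[\text{the abstract states in the window match }w]\big].$$
A window rule consistent with $w$ takes exactly these actions on the indicated event. Consequently, for every $\sigma\in\mathcal P_z$,
$$\mathbb E_\sigma[f]=\sum_{w\text{ consistent with }\sigma}F(w).$$

Estimate each $F(w)$ to within $\nu/D^L$ by a sample mean. This gives accuracy $\nu$ simultaneously for all $\sigma$. Each estimated objective can be maximized by backward recursion on the tree of paths, summing over abstract states and maximizing over actions. Every stored policy needs one table of size at most $D^L$ per stage.

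**Step 2: Bound the running time.** While all estimates are accurate, the algorithm maintains
$$P_{\mu_z}(z)\ge p_z-\nu,\qquad\nu\le p_z\le2.$$
Each restart more than doubles some $p_z$. There are therefore at most $M\log_2(2/\nu)$ restarts, and we halt if this number is exceeded.

Since the episodes are fresh, Hoeffding's inequality and a union bound make all estimates accurate with probability $1-\delta$. The total cost is $\mathrm{poly}(D^L,1/\nu,\log(1/\delta))$, which has the stated order. Assume from now on that all estimates are accurate.

**Step 3: Bound the decision losses.** In the final pass, no restart occurs. Hence
$$P_\sigma(z')\le2p_{z'}+\nu\le3p_{z'}\qquad\text{for all }z,\ \sigma\in\mathcal P_z,\text{ and }z'.\tag{EC.6}$$
Define
$$e(z)=p_z\,\theta^*(z,\hat\pi(z)),\qquad E_t=\sum_{j\ge t}\sum_{z\in\mathcal Z_j}e(z),$$
with $E_t=0$ for $t>T$. For $z\in\mathcal Z_t$ and $\sigma\in\mathcal P_z$, put
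$$\mathcal L_z(\sigma)=\mathbb E_\sigma\Big[\mathbb I[Z_t=z]\sum_{j\ge t}\theta^*(Z_j,A_j)\Big].$$
All policies in $\mathcal P_z$ agree before stage $t$. By (1), $W_z(\sigma)+\mathcal L_z(\sigma)$ therefore does not depend on $\sigma$.

Let $\hat\sigma$ be the chosen maximizer of $\hat W_z$, and let $\sigma^*\in\mathcal P_z$ take zero-loss actions throughout the window. Then $\mathcal L_z(\hat\sigma)\le\mathcal L_z(\sigma^*)+2\nu$. Losses lie in $[0,1]$, so
$$\mathcal L_z(\hat\sigma)\ge P_{\mu_z}(z)\,\theta^*(z,\hat\pi(z))\ge e(z)-\nu.$$
The policy $\sigma^*$ incurs losses only from stage $t+L$ onward, where it follows $\hat\pi$. Thus (EC.6) gives $\mathcal L_z(\sigma^*)\le3E_{t+L}$. Combining these bounds,
$$e(z)\le3\nu+3E_{t+L}.$$

**Step 4: Solve the recursion.** Sum the last inequality over all abstract states at stages $t$ and later. Since $E_t$ is nonincreasing in $t$, we get $E_t\le3M(\nu+E_{t+L})$. Because $L^2\ge T$,
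$$E_1\le\nu\sum_{i=1}^L(3M)^i\le\tfrac32\nu(3M)^L.$$
Finally, $\hat\pi\in\mathcal P_z$ for every $z\in\mathcal Z_1$. By (1) and (EC.6),
$$J^*-J(\hat\pi)=\sum_zP_{\hat\pi}(z)\,\theta^*(z,\hat\pi(z))\le3E_1\le\varepsilon.\qquad∎$$

### Proof of Proposition 1

**Step 1: The true parameter remains feasible.** Condition on the episodes before episode $k$. Write $\Delta_t=\theta^*(Z_t,A_t)$ and $\Gamma=\sum_t\Delta_t=\langle X_k,\theta^*\rangle$.

By (1), $\mathbb E[\sum_{j\ge t}\Delta_j\mid\mathcal F_t]\le1$. For each integer $p\ge1$, summing out the last index repeatedly gives
$$\mathbb E\,\Gamma^p\le p!\ \mathbb E\sum_{t_1\le\dots\le t_p}\Delta_{t_1}\cdots\Delta_{t_p}\le p!.$$
Hence $\mathbb Ee^{\Gamma/2}\le2$. The variable $\xi_k=J^*-Y_k-\Gamma$ has mean zero and satisfies $|\xi_k|\le1+\Gamma$. For $|u|\le1/2$, expanding the exponential gives
$$\mathbb Ee^{u\xi_k}\le1+4u^2\,\mathbb Ee^{|\xi_k|/2}\le e^{14u^2}.$$
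For a fixed interval $I$, a Chernoff bound with $u=\pm1/(2\sqrt{|I|})$ yields
$$P(|r_I(\lambda^*)|>b)\le2e^{7/2-b/2}=\delta/K^2.$$
So with probability at least $1-\delta$, we have $|r_I(\lambda^*)|\le b$ for all intervals. On this event, $\lambda^*$ is always feasible and $J_i\ge J^*$.

**Step 2: Count the batches.** Define
$$w_i=|I_i|^{-1/2}\sum_{k\in I_i}(1,-X_k),\qquad\Sigma_i=\frac{\mathrm{Id}}{D+1}+\sum_{j<i}w_jw_j^\top,\qquad\zeta_i=\lambda_i-\lambda^*.$$
Then $\langle w_j,\zeta_i\rangle=r_{I_j}(\lambda_i)-r_{I_j}(\lambda^*)$. Feasibility and $\|\zeta_i\|^2\le D+1$ give
$$\zeta_i^\top\Sigma_i\zeta_i\le1+4b^2(i-1)\le4b^2i.$$
If batch $i$ meets its stopping condition, then $\langle w_i,\zeta_i\rangle>2b\sqrt i$. By Cauchy–Schwarz, $w_i^\top\Sigma_i^{-1}w_i\ge1$, so $\det\Sigma_{i+1}\ge2\det\Sigma_i$.

Since $\|w_i\|^2\le|I_i|(T+1)$, every $\Sigma_i$ has trace at most $1+K(T+1)$. After $i$ completed batches, the arithmetic-geometric mean inequality gives $2^i\le\{1+K(T+1)\}^{D+1}$. There are thus at most $B$ batches.

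**Step 3: Sum the regret.** During batch $i$, we have $\langle X_k,\theta_i\rangle=0$. The stopping condition fails before the batch's last episode, so
$$\sum_{k\in I_i}(J^*-Y_k)\le\sum_{k\in I_i}(J_i-Y_k)\le3b\sqrt{i|I_i|}+1.$$
Summing over batches and applying Cauchy–Schwarz gives at most $3bB\sqrt K+B\le4bB\sqrt K$. ∎

### Proof of Corollary 2

Such a learner, with $\varepsilon=1/2$, implies $\mathrm{NP}=\mathrm{RP}$ by Theorem 1(i).

Conversely, suppose $\mathrm{NP}=\mathrm{RP}$. In Algorithm 2, replace each return by a Bernoulli draw with that mean, and round $b$ and all square roots up to integers. The proof of Proposition 1 changes only in its constants. Step 1 of the algorithm is now a rational mixed-integer linear program of polynomial size, with binary variables selecting a zero-loss action at each abstract state.

Such a program can be solved in polynomial time with an NP oracle, and hence in randomized polynomial time with negligible error. Take $\delta=\varepsilon/4$ and $K=\widetilde O(D^2/\varepsilon^2)$, and output the policy used in a uniformly random episode. ∎
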